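\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dto}{\rightsquigarrow}

\title{Memory Bottleneck: The Exact Forecasting Error of Sigmoidal
Networks with Skip Connections on Unbounded Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence model has a memory bottleneck if past inputs reach its output only
through bounded layers. The current input may bypass these layers. Toller,
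Geiger and Hussain showed that a bounded layer without a bypass forces an
infinite worst-case error on unbounded targets, and recommended skip
connections as the remedy. We determine the error that remains after this
remedy. On sequences with stationary ergodic increments, networks with a
memory bottleneck become blind to all recent movement outside the cointegrated
directions. This covers LSTMs, GRUs and sliding-window pre-norm Transformers of
any size, even under retraining with vanishing frequency. We obtain the exact
optimal long-run error for all such sequences without cointegration and for
Gaussian cointegrated autoregressions. We also obtain the exact optimal
worst-case error for translation-equivariant targets. On a straight line with
independent noise, the best mean squared error is exactly twice the noise
variance.
\end{abstract}

\section{Introduction}
That sigmoidal networks cope badly with trends was documented two decades ago
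by \citet{zhang2005}. \citet{toller2024} traced the problem to an
\emph{activation bottleneck}, a hidden layer with bounded image. If the later
layers are Lipschitz, the network is bounded, so its maximum error on any
surjection onto an unbounded set is infinite. This argument concerns only the
range of the output. It gives no information if the target is bounded, or if a
skip connection carries the input around the bounded layer.

We show that the bottleneck is an obstacle in both situations, and we compute
its cost. Informally, a skip connection tells the network where the sequence is
now. To learn where it has just been, the network must consult a bounded layer,
and far from the origin that layer can hardly tell neighbouring inputs apart.
Three things stand between this intuition and a theorem. In several dimensions,
a layer can stay sensitive along curved hypersurfaces that extend to infinity.
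Recurrent dynamics can amplify tiny signals. Finally, the cell of an LSTM is not
bounded.

This paper provides: 1) A proof that sequences without cointegration spend
almost no time near any hypersurface that standard layers can describe.
2) An almost sure lower bound on the long-run error of networks with skip
connections, valid for bounded and unbounded targets. 3) Constructions that
match this bound, and an exact formula for the worst-case error.
4) Examples showing that none of our hypotheses on the network can be dropped.

The closest result beyond \citet{toller2024} is that of \citet{vannuland2024},
who describes the uniform closure on $\R^n$ of deep feed-forward sigmoidal
networks. That work does not treat recurrence, bypasses or the error along a
trajectory. \citet{leisch1998} show that the shortcut weights govern the
stationarity of the process generated by an autoregressive network.
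\citet{park2001} develop limit theory for nonlinear regression on integrated
series. Saturation on trending data is also familiar in practice
\citep{hewamalage2021}. Our geometric lemma is related to the o-minimal
Littlewood--Offord theorem of \citet{fox2023}, which bounds the probability that
a sum of independently signed vectors lies in a definable set without line
segments. Our lemma gives no rate, but it allows dependent increments, line
segments and neighbourhoods of any width. O-minimality has been applied to
networks before, for example to bound sample complexity \citep{kratsios2026}.

\section{Theory}
We describe the networks and the data, and then state the results. All proofs
are in the appendix.

\subsection{Definitions}
Fix an o-minimal expansion of the real field \citep{vandendries1998}, and call
its sets and maps \emph{definable}. One may take the Pfaffian closure of the real
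field \citep{speissegger1999}, which contains all semialgebraic maps, $\exp$ and
$\operatorname{erf}$. Let $\Theta$ be a definable set of parameters. A family of
maps $(\phi_\theta)_{\theta\in\Theta}$ is \emph{tame} if its members have a
common Lipschitz constant and $(\theta,x)\mapsto\phi_\theta(x)$ is a uniform
limit of definable maps. Affine layers with bounded weight matrices, ReLU, GELU,
softmax and regularized layer normalization are tame. So is every Lipschitz
sigmoidal function, as a uniform limit of piecewise linear ones. Compositions of
tame families are tame, as are products of bounded ones.

\begin{definition}[Memory Bottleneck]\label{def:mb}
A network $g$ with inputs $x_t\in\R^n$ and outputs $g_t\in\R^m$ has a memory
bottleneck if it has a state $h_t\in[-1,1]^q$ and cells $c_t\in\R^k$, $k\ge0$,
that evolve as
\begin{align*}
(\alpha_t^j,\beta_t^j)&=\Gamma^j_{\theta_t}
   (x_t,h_{t-1},\tanh c_t^1,\dots,\tanh c_t^{j-1}),\qquad
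c_t^j=\alpha_t^jc_{t-1}^j+\beta_t^j\qquad(1\le j\le k),\\
h_t&=H_{\theta_t}(x_t,h_{t-1},\tanh c_t),\qquad
g_t=\Psi_{\theta_t}(x_t,h_t).
\end{align*}
Here $\Gamma^j$, $H$ and $\Psi$ are tame, with values in $[0,1]\times[-1,1]$,
$[-1,1]^q$ and $\R^m$. The set of retraining times
$\{t:\theta_t\ne\theta_{t-1}\}$ is required to have density zero.
\end{definition}

Every map receives $x_t$ directly, and $\Psi$ may be unbounded. The network
therefore need not have an activation bottleneck in the sense of
\citet{toller2024}. No contraction or fading memory is assumed.

The definition covers sigmoidal Elman networks, standard GRUs and standard LSTMs,
where $\alpha_t^j$ is the forget gate. It covers stacks of these with residual
connections, and with tame feed-forward layers in any position. It also covers
causal pre-norm Transformers with relative positions and a sliding attention
window, where $h_t$ holds the rescaled cache of keys and values. The parameter
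$\theta$ may consist of weights from a bounded box together with arbitrary
shifts of the input and output.

The data are driven by a stationary ergodic process $(\xi_t)_{t\in\Z}$. Put
$\F_t=\sigma(\xi_s:s\le t)$ and $\F_{-\infty}=\bigcap_t\F_t$. We call a sequence
\emph{stationary} if its $t$-th term is a fixed measurable function of
$(\xi_{t+s})_{s\in\Z}$. The input is
\[
X_t=X_0+\Delta_1+\dots+\Delta_t\in\R^n,
\]
where $X_0$ is $\F_0$-measurable and $(\Delta_t)$ is stationary and adapted.
No moments are needed. Straight lines, random walks and linear trends with
stationary noise all have this form. The target is
\[
Y_t=CX_t+U_t\in\R^m,
\]
where $C$ is a matrix and $U_t$ is stationary, square integrable and
$\F_{t+\tau}$-measurable for a fixed $\tau\ge0$. One-step forecasting is the case
$C=I$, $U_t=\Delta_{t+1}$. Bounded stationary targets have $C=0$.

\begin{definition}[Visible History]
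The cointegration space is the linear space
\[
V=\{w\in\R^n: w\cdot\Delta_t=b_t-b_{t-1}\text{ a.s.\ for some stationary }(b_t)\}.
\]
Let $P$ and $Q$ be the orthogonal projections onto $V$ and $V^\perp$. The visible
history is $\V_t=\sigma(P\Delta_s:s\le t)$.
\end{definition}

From now on we write $PX_t=\kappa+b_t$, where $b_t\in V$ is stationary and the
random vector $\kappa$ does not depend on $t$. A scalar sequence has $V=\{0\}$
unless it is stationary up to such a constant.

\begin{definition}[Long-Run Error]
A network is causally trained if $(h_0,c_0)$ is $\F_0$-measurable and each
$\theta_t$ is $\F_t$-measurable. Put
\[
R_T(g)=\frac1T\sum_{t=1}^T\|Y_t-g_t\|^2,\qquad
R^\star=\inf_g\ \E\Big[\limsup_{T\to\infty}R_T(g)\Big],
\]
where $g$ ranges over all causally trained networks with a memory bottleneck.
With $e(\G)=\E\|U_0-\E[U_0\mid\G]\|^2$, put
\[
e_-=\lim_{\ell\to\infty}e(\F_{-\ell}\vee\V_0),\qquad e_+=e(\V_0).
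\]
\end{definition}

The limit exists by monotonicity, and $e_-\le e_+$. The number $e_+$ is the error
of an observer who knows only the visible history. For $e_-$, the observer also
knows the remote past.

We write $a_t\dto0$ if $\{t:\|a_t\|>\varepsilon\}$ has density zero for every
$\varepsilon>0$. We write $a_t\dto\infty$ if $\{t:a_t\le K\}$ has density zero
for every $K$.

\subsection{Results}
The first lemma says that the non-stationary part of the input avoids every
definable hypersurface, however curved.

\begin{lemma}\label{lem:escape}
Almost surely the following holds. For every definable family of sets
$E_\theta\subseteq V^\perp$ with empty interior in $V^\perp$, and every sequence
$(\theta_t)$ that changes only on a set of density zero,
\[
\dist(QX_t,E_{\theta_t})\dto\infty.
\]
\end{lemma}

To describe the effect on a network, define the \emph{frozen run} at time $t$.
It starts from $(h_t,c_t)$, keeps the parameter $\theta_t$, and reads the inputs
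\[
\tilde X_{t,i}=PX_{t+i}+QX_t,\qquad i=1,2,\dots
\]
Let $\tilde h_{t,i}$ be its state after $i$ steps. If $V=\{0\}$, the frozen run
just reads $X_t$ over and over.

\begin{lemma}\label{lem:freeze}
Almost surely, for every network with a memory bottleneck, every $\ell\ge1$ and
every bounded tame family $\phi$,
\[
\phi_{\theta_{t+\ell}}(X_{t+\ell},h_{t+\ell})
-\phi_{\theta_t}(\tilde X_{t,\ell},\tilde h_{t,\ell})\dto0.
\]
In particular, $h_{t+\ell}-\tilde h_{t,\ell}\dto0$.
\end{lemma}

\begin{theorem}\label{thm:main}
For inputs and targets as above, the following hold.
\begin{enumerate}
\item[(a)] Every causally trained network with a memory bottleneck satisfies
\[
\liminf_{T\to\infty}R_T(g)\ge e_-\qquad\text{almost surely.}
\]
\item[(b)] For every $\varepsilon>0$, some $\tanh$ network with a linear skip
connection and fixed non-random weights has a memory bottleneck and satisfies
$\E[\limsup_TR_T(g)]\le e_++\varepsilon$. Hence $e_-\le R^\star\le e_+$.
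\item[(c)] If $V=\{0\}$, then $R^\star=e_-=e(\F_{-\infty})$. If also
$\F_{-\infty}$ is trivial, then the memoryless forecast $g_t=CX_t+\E U_0$ is
optimal.
\item[(d)] Suppose that $\xi_t=b_t+Q\Delta_t$ is Gaussian, with a spectral density
whose eigenvalues are bounded away from $0$ and $\infty$, and that $U_0$ is an
affine function of finitely many $\xi_s$. Then $R^\star=e_-=e_+$.
\item[(e)] If $CQ\ne0$, then almost surely every bounded sequence of forecasts
satisfies $\|Y_t-g_t\|\dto\infty$.
\end{enumerate}
\end{theorem}

Part (e) is the situation of \citet{toller2024} and needs no tameness. For our
sequences, it strengthens an infinite supremum to divergence at almost all
times. Parts (a)--(d) say what remains once the bounded layers are bypassed.
Part (c) settles every non-stationary scalar sequence in our class, with no
mixing assumption. Part (d) covers forecasting of Gaussian cointegrated $I(1)$
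vector autoregressions with non-singular noise, because for these
$(b_t,Q\Delta_t)$ is a stable autoregression \citep[Chapter~4]{johansen1995}.

We can also evaluate the error measure of \citet{toller2024}, namely
$\varepsilon^\star_{f,g}=\sup_x\|f(x)-g(x)\|$. Here the network has fixed
parameters and a fixed initial state, and it maps $x=(x_1,\dots,x_T)$ to $g_T$.

\begin{theorem}\label{thm:worst}
Let $\mathcal S$ be any non-empty set of sequences $v\in(\R^n)^T$ with $v_T=0$,
and let $u:\mathcal S\to\R^m$ be any map. On the translates of these sequences,
define
\[
f(a+v_1,\dots,a+v_T)=Ca+u(v),\qquad a\in\R^n,\ v\in\mathcal S.
\]
Then the minimum over all networks with a memory bottleneck is
\[
\min_g\varepsilon^\star_{f,g}
=\inf_{z\in\R^m}\ \sup_{v\in\mathcal S}\|u(v)-z\|,
\]
and a memoryless network $g_T=Cx_T+z$ attains it. In particular,
$\varepsilon^\star_{f,g}=\infty$ for all such networks if and only if $u$ is
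unbounded.
\end{theorem}

\section{Examples}\label{sec:examples}
The theorems give optimal errors in closed form, so we compute instead of
simulating. The task is one-step forecasting unless stated otherwise. In the
Gaussian examples, all noise variables are independent, centred and of variance
$\sigma^2>0$, and $|\rho|<1$.
\begin{itemize}
\item \emph{Straight lines.} Let $x_t=a+\lambda t$ with $a\in\R$ and
$|\lambda|\le B$, observed for $T\ge2$ steps. The rule $2x_T-x_{T-1}$ is exact.
By Theorem~\ref{thm:worst}, the best maximum error with a memory bottleneck is
$B$. It is infinite if the slope is unrestricted.
\item \emph{A noisy line.} Let $X_t=a+\lambda t+\xi_t$ with $\lambda\ne0$ and
i.i.d.\ noise of variance $\sigma^2$. The conditional mean has error $\sigma^2$.
Theorem~\ref{thm:main}(c) and Kolmogorov's zero--one law give
$R^\star=2\sigma^2$.
\item \emph{A random walk with momentum.} Let
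$\Delta_{t+1}=\rho\Delta_t+\xi_{t+1}$ with Gaussian noise. The conditional mean
has error $\sigma^2$, while $R^\star=\sigma^2/(1-\rho^2)$. The ratio can be
arbitrarily large.
\item \emph{A cointegrated pair.} Let $X_t=(W_t,W_t+Z_t)$, where $W$ is the
previous walk and $Z$ is an independent stationary Gaussian AR(1) process. The
conditional mean has error $3\sigma^2$. By Theorem~\ref{thm:main}(d),
$R^\star=\sigma^2+2\sigma^2/(1-\rho^2)$. The network can exploit the mean
reversion of $Z$, but none of the momentum of $W$.
\item \emph{A bounded target.} Let $X$ be the simple symmetric random walk, and
ask for the step that has just been observed, $Y_t=\Delta_t\in\{-1,1\}$. Then
$R^\star=1$, which is the error of always answering $0$.
\end{itemize}

\section{Discussion}
\paragraph{Role of the hypotheses.}
In the last example, the error drops from $1$ to $0$ if any one of the following
requirements of Definition~\ref{def:mb} is removed.
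\begin{enumerate}
\item Without bounded memory, the network can store $x_{t-1}$.
\item Without Lipschitz continuity, it can store $\tanh x_{t-1}$ and invert it.
\item Without definable approximation, it can store the sines and cosines of
$x_t$ and $x_{t-1}$. These give $\sin(x_t-x_{t-1})=\Delta_t\sin1$. So this
hypothesis, which \citet{toller2024} do not need, cannot be omitted here.
\item If it is retrained every $L$ steps, for any fixed $L$, it can set
$\theta_t=X_{L\lfloor(t-1)/L\rfloor}$ and $z_t=x_t-\theta_t\in[-L,L]$. It stores
$z_t/L$, $z_{t-1}/L$ and a counter modulo $L$. Then $\Delta_t=z_t$ at the first
step of a block, and $\Delta_t=z_t-z_{t-1}$ at the other steps.
\end{enumerate}

\paragraph{How to fix memory bottlenecks.}
The simplest remedy is to present $(X_t,X_{t-1})$ as a single input. All vectors
$(w,-w)$ then lie in the cointegration space, so the increments become visible.
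By Theorem~\ref{thm:main}(b), $\tanh$ networks with a skip connection then come
arbitrarily close to the best one-step forecast based on past increments.
A linear skip connection from several past inputs to the output achieves less.
Subtracting it from $Y_t$ gives another target of the form $CX_t+U_t$, to which
Theorem~\ref{thm:main}(a) applies.

\paragraph{Practical advice and limitations.}
A forecast that follows a trend does not show that the recurrent layers
contribute anything, since the skip connection alone produces one. It should be
compared with the memoryless forecast far from the training range. Our long-run
results are asymptotic and do not say how soon the loss sets in. For cointegrated
sequences outside Theorem~\ref{thm:main}(d), we prove only
$e_-\le R^\star\le e_+$. Whether these two bounds agree is a question of
exchanging an intersection with a join of $\sigma$-fields, which is not always
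possible \citep{vanhandel2012}.

\appendix
\section{Proofs}
We work on the path space $(\Omega,\Prob)$ of $\xi$, with its ergodic shift $S$.
Call a deterministic sequence $(a_t)$ \emph{tight} if the upper density of
$\{t:\|a_t\|>M\}$ tends to $0$ as $M\to\infty$. Shifts and finite sums of tight
sequences are tight. By Birkhoff's theorem, a stationary sequence is almost
surely tight. Hence $(\Delta_t)$, $(U_t)$ and $(PX_t)$ are almost surely tight.

We use the following facts from \citet[Chapters 3, 4 and 7]{vandendries1998}.
Every definable set is a finite union of $C^1$ cells, and this holds uniformly in
parameters. Derivatives of definable maps are definable. The boundary of a
definable set has empty interior, and so does a finite union of definable sets
with empty interior. Cell decomposition also shows that definable maps are Borel,
so tame families are jointly Borel.

\subsection{Proof of Lemma~\ref{lem:escape}}
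The claim is that $QX_t$ is far from $E_{\theta_t}$ at almost all times.

For a sequence $(y_t)$ in $\R^d$, let $\mu_{L,K}(t)$ be the largest fraction of
the terms $y_t,\dots,y_{t+L-1}$ that lie within distance $K$ of a single affine
hyperplane. Call $(y_t)$ \emph{dispersing} if its increments are tight and
\begin{equation}\label{eq:disp}
\inf_{L\ge1}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mu_{L,K}(t)=0
\qquad\text{for every }K>0.
\end{equation}
For $d=0$ the condition is void. Steps 1 and 2 show that $(QX_t)$ is almost surely
dispersing in $V^\perp$. Steps 3 and 4 are deterministic and prove the claim for
every dispersing sequence.

\begin{proof}
\emph{Step 1: one direction.} This step is a form of the classical coboundary
criterion \citep{moore1980}. For $w\notin V$, put
\[
\mu_L(w,K)=\max_{a\in\R}\frac1L\#\{0\le s<L:|w\cdot(X_s-X_0)-a|\le K\}.
\]
We show that $\E\,\mu_L(w,K)^2\to0$.

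The map $\hat S(\omega,y)=(S\omega,\,y+w\cdot\Delta_1(\omega))$ preserves the
product of $\Prob$ and Lebesgue measure on $\R$. By the mean ergodic theorem, the
averages
\[
A_L(\omega,y)=\frac1L\sum_{s=0}^{L-1}\mathbf 1\{|y+w\cdot(X_s-X_0)|\le K+1\}
\]
converge in $L^2$ to an $\hat S$-invariant function $A$.

Suppose that $A\ne0$. The measures $\nu_\omega=A(\omega,y)^2\,dy$ are almost
surely finite, and $\nu_{S\omega}$ is the translate of $\nu_\omega$ by
$w\cdot\Delta_1(\omega)$. By ergodicity, their total mass is a positive constant.
The smallest median $b(\omega)$ of $\nu_\omega$ then satisfies
$b(S\omega)-b(\omega)=w\cdot\Delta_1(\omega)$. This contradicts $w\notin V$, so
$A=0$.

If $a$ attains the maximum defining $\mu_L(w,K)$, then
$A_L(\omega,y)\ge\mu_L(w,K)$ whenever $|y+a|\le1$. Therefore
$2\,\E\,\mu_L(w,K)^2\le\|A_L\|_2^2\to0$.

\emph{Step 2: all directions.} For a compact set $N$ of unit vectors in $V^\perp$,
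put $\mu_L(N,K)=\sup_{w\in N}\mu_L(w,K)$. This is an upper semicontinuous function
of $\Delta_1,\dots,\Delta_{L-1}$, hence measurable.

Fix $\eta>0$ and a unit vector $w\in V^\perp$. Choose $\ell$ with
$\E\,\mu_\ell(w,K+1)\le\eta$. Then choose $R>0$ with
$\Prob(\max_{s<\ell}\|X_s-X_0\|>R)\le\eta$. Let $N$ consist of the unit vectors in
$V^\perp$ within distance $1/R$ of $w$. Outside the event just named, we have
$\mu_\ell(N,K)\le\mu_\ell(w,K+1)$. Thus $\E\,\mu_\ell(N,K)\le2\eta$.

Each $s$ with $\ell-1\le s<L$ lies in exactly $\ell$ of the windows $[t,t+\ell)$
with $0\le t<L$. Hence
\[
\mu_L(N,K)\le\frac\ell L+\frac1L\sum_{t=0}^{L-1}\mu_\ell(N,K)\circ S^t,
\]
and Birkhoff's theorem gives $\limsup_L\mu_L(N,K)\le2\eta$ almost surely.

Finitely many such sets $N$ cover the unit sphere $\Sigma$ of $V^\perp$. Since
$\eta$ is arbitrary, $\mu_L(\Sigma,K)\to0$ almost surely, and so also in mean.
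For $y_t=QX_t$ we have $\mu_{L,K}(t)=\mu_L(\Sigma,K)\circ S^t$. Applying
Birkhoff's theorem for all integers $L,K$ gives \eqref{eq:disp} almost surely.

\emph{Step 3: reduction to graphs.} Let $(y_t)$ be dispersing in $\R^d$, and let
the definable sets $E_\theta\subseteq\R^d$ have empty interior. We prove
$\dist(y_t,E_{\theta_t})\dto\infty$ by induction on $d$. For $d=0$ the sets are
empty and the distance is infinite.

Let $d\ge1$, and let $\pi$ denote a projection that deletes one coordinate. The
sequence $(\pi y_t)$ is dispersing, because the preimage of a hyperplane under
$\pi$ is a hyperplane, at the same distance from corresponding points.

By a standard argument (compare \citealp{kurdyka1992}), $E_\theta$ is covered by
the members of finitely many definable families of the following two types:
\begin{enumerate}
\item[(I)] sets $\pi^{-1}(Z_\theta)$, where $Z_\theta\subseteq\R^{d-1}$ has empty
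interior;
\item[(II)] graphs, in one coordinate direction, of $C^1$ functions
$\gamma_\theta$ on open sets $O_\theta\subseteq\R^{d-1}$, with
$\nabla\gamma_\theta\in[-1,1]^{d-1}$.
\end{enumerate}
To see this, decompose $E_\theta$ into $C^1$ cells. A cell of dimension at most
$d-2$ lies in a set of type (I). A cell of dimension $d-1$ is a $C^1$
hypersurface. Cover it by $d$ subsets, the $i$-th consisting of the points where
the $i$-th coordinate of the unit normal is largest in absolute value. Decompose
the $i$-th subset into $C^1$ cells with coordinate $i$ ordered last. Each new cell
either projects onto a set with empty interior, or is the graph of a $C^1$
function $\gamma_\theta$ over an open set. Such a graph has the same tangent
planes as the hypersurface. Its normal is $(-\nabla\gamma_\theta,1)$, which gives
the gradient bound. All these decompositions are uniform in $\theta$.

It suffices to treat each family separately. Type (I) follows from the induction
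hypothesis.

\emph{Step 4: graphs are locally flat.} Let $E_\theta$ be of type (II), and fix
$K,\eta>0$. Call a time $t$ \emph{near} if $\dist(y_t,E_{\theta_t})<K$. Choose $L$
such that the upper mean of $\mu_{L,K+1}(t)$ is at most $\eta$. By tightness,
choose $R$ such that
\begin{equation}\label{eq:window}
\max_{0\le s<L}\|y_{t+s}-y_t\|\le R
\end{equation}
outside a set of times of upper density at most $\eta$. Put $r=R+K$.

Partition $[-1,1]^{d-1}$ into finitely many boxes $J$ of diameter at most $1/r$.
Let $O_\theta^J$ be the subset of $O_\theta$ on which $\nabla\gamma_\theta\in J$.
Let $Z_\theta$ be the union of the boundaries of the sets $O_\theta^J$ in
$\R^{d-1}$. This is a definable family of sets with empty interior.

Call $t$ \emph{good} if \eqref{eq:window} holds,
$\theta_t=\dots=\theta_{t+L-1}$, and $\dist(\pi y_t,Z_{\theta_t})>r$. By the
induction hypothesis, the times that are not good have upper density at most
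$\eta$.

Let $t$ be good, and let $B$ be the closed ball of radius $r$ around $\pi y_t$.
If $t+s$ is near, with $0\le s<L$, then $y_{t+s}$ is within distance $K$ of a point
of the graph lying over $B$. In that case $B$ meets some $O^J_{\theta_t}$. Since
$B$ is connected and misses the boundary of this set, it is contained in it. By
the mean value theorem, the graph over $B$ lies within distance $1$ of its tangent
hyperplane at the centre. So all $y_{t+s}$ for which $t+s$ is near lie within
distance $K+1$ of one hyperplane.

For good $t$, the fraction of near times in $[t,t+L)$ is therefore at most
$\mu_{L,K+1}(t)$. Averaging over $t$ shows that the near times have upper density
at most $2\eta$. Since $\eta$ is arbitrary, they have density zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:freeze}}
The claim is that the true run and the frozen run nearly agree after $\ell$ steps,
for almost all starting times.

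\begin{proof}
Fix a path on which Lemma~\ref{lem:escape} holds and on which $(PX_t)$ and
$(\Delta_t)$ are tight. Put $y_t=QX_t$.

\emph{Step 1: one map.} Let $\phi_\theta(x,z)$ be bounded and tame, with $z$ in a
cube and with Lipschitz constant $\Lambda$. We claim that for every $M$,
\begin{equation}\label{eq:osc}
\sup_{p,v,z}\|\phi_{\theta_t}(p+y_t+v,z)-\phi_{\theta_t}(p+y_t,z)\|\dto0,
\end{equation}
where $p\in V$ and $v\in V^\perp$ have norm at most $M$.

We may assume that $\phi$ is real-valued. Fix $\varepsilon>0$, a finite
$\varepsilon$-net of the pairs $(p,z)$, and a definable $\phi'$ uniformly within
$\varepsilon$ of $\phi$. Cover the range of $\phi'$ by finitely many intervals $J$
of length $\varepsilon$. Let $E_\theta$ be the union of the boundaries, in
$V^\perp$, of the sets
\[
\{y\in V^\perp:\phi'_\theta(p+y,z)\in J\}
\]
over all $J$ and all $(p,z)$ in the net. Suppose that
$\dist(y_t,E_{\theta_t})>M$. Then, for each net point, the ball of radius $M$
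around $y_t$ lies in one of these sets. The supremum in \eqref{eq:osc} is then at
most $(3+2\Lambda)\varepsilon$. Lemma~\ref{lem:escape} now gives \eqref{eq:osc}.

For fixed $i$, the sequences $PX_{t+i}$ and $Q(X_{t+i}-X_t)$ are tight. Also
$\theta_{t+i}=\theta_t$ outside a set of density zero. Hence \eqref{eq:osc} and
the Lipschitz bound show that, for any sequences $z_t,\tilde z_t$ in the cube,
\begin{equation}\label{eq:step}
z_t-\tilde z_t\dto0\quad\Longrightarrow\quad
\phi_{\theta_{t+i}}(X_{t+i},z_t)-\phi_{\theta_t}(\tilde X_{t,i},\tilde z_t)\dto0.
\end{equation}

\emph{Step 2: one cell.} We omit the index of the cell. A large cell can magnify a
small change in a nearly closed forget gate. This happens rarely, because closing
the gate empties the cell. Indeed,
$|c_t|\le|c_{t-1}|-(1-\alpha_t)|c_{t-1}|+1$, and summing gives
\begin{equation}\label{eq:amort}
\sum_{t=1}^T(1-\alpha_t)|c_{t-1}|\le T+|c_0|.
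\end{equation}

We have $\tanh c_t=\Phi(\alpha_t,\beta_t,\tanh c_{t-1})$, where
$\Phi(\alpha,\beta,a)=\tanh(\alpha\operatorname{artanh}a+\beta)$. Setting
$\Phi(\alpha,\beta,\pm1)=\pm1$ for $\alpha>0$ makes $\Phi$ continuous on
\[
D=\big([0,1]\times[-1,1]^2\big)\setminus\{\alpha=0,\ |a|=1\}.
\]
The subset $D_M$ on which $\alpha\ge1/2$ or $|a|\le\tanh(2M)$ is compact. So for
every $\varepsilon>0$ there is $\delta>0$ such that
$|\Phi(\zeta)-\Phi(\zeta')|\le\varepsilon$ whenever $\zeta\in D_M$, $\zeta'\in D$
and $\|\zeta-\zeta'\|\le\delta$.

Put $\zeta_t=(\alpha_t,\beta_t,\tanh c_{t-1})$. If $\zeta_t\notin D_M$, then
$(1-\alpha_t)|c_{t-1}|>M$. By \eqref{eq:amort}, such times have upper density at
most $1/M$. Since $M$ is arbitrary, for fixed $i$ and any $\tilde\zeta_t\in D$ we
obtain
\begin{equation}\label{eq:cell}
\zeta_{t+i}-\tilde\zeta_t\dto0\quad\Longrightarrow\quad
\Phi(\zeta_{t+i})-\Phi(\tilde\zeta_t)\dto0.
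\end{equation}

\emph{Step 3: induction.} Let $\tilde c_{t,i}$ be the cells of the frozen run. We
show by induction on $i$ that
\[
h_{t+i}-\tilde h_{t,i}\dto0,\qquad\tanh c_{t+i}-\tanh\tilde c_{t,i}\dto0.
\]
For $i=0$ both differences vanish. To pass from $i-1$ to $i$, treat the cells in
the order $j=1,\dots,k$. For each, apply \eqref{eq:step} to $\Gamma^j$ and then
apply \eqref{eq:cell}. Afterwards apply \eqref{eq:step} to $H$. This completes the
induction. A last application of \eqref{eq:step}, to $\phi$ with $i=\ell$, proves
the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We prove the lower bound first, then the upper bounds, and finally the statement
on bounded forecasts.

\begin{proof}[Proof of (a)]
Fix integers $\ell,M\ge1$, and let $\Pi$ clip each coordinate to $[-M,M]$. The
family $\phi_\theta(x,h)=\Pi(\Psi_\theta(x,h)-Cx)$ is bounded and tame. Since
$\Pi$ is $1$-Lipschitz,
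\[
\|Y_t-g_t\|\ge\|\Pi U_t-\phi_{\theta_t}(X_t,h_t)\|.
\]
For $t>\ell$, put
$G_t=\phi_{\theta_{t-\ell}}(\tilde X_{t-\ell,\ell},\tilde h_{t-\ell,\ell})$.
By Lemma~\ref{lem:freeze}, $\phi_{\theta_t}(X_t,h_t)-G_t\dto0$. All clipped
quantities are bounded, so almost surely
\begin{equation}\label{eq:replace}
\liminf_TR_T(g)\ge\liminf_T\frac1T\sum_{\ell<t\le T}\|\Pi U_t-G_t\|^2.
\end{equation}

Let $\G_t=\F_{t-\ell}\vee\V_t$. By causality, the state, cells and parameter at
time $t-\ell$ are $\F_{t-\ell}$-measurable. Moreover,
$\tilde X_{t-\ell,i}=X_{t-\ell}+\sum_{s=1}^iP\Delta_{t-\ell+s}$. Hence $G_t$ is
$\G_t$-measurable. Put
\[
W_t=\E[\Pi U_t\mid\G_t],\qquad D_t=\Pi U_t-W_t,\qquad N_t=D_t\cdot(W_t-G_t).
\]
Then $\|\Pi U_t-G_t\|^2\ge\|D_t\|^2+2N_t$.

The sequence $(D_t)$ is stationary, so the averages of $\|D_t\|^2$ converge almost
surely to $\E\|D_0\|^2$. The variables $N_t$ are uniformly bounded and
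$\F_{t+\tau}$-measurable, and $\E[N_t\mid\F_{t-\ell}]=0$. Along each residue class
modulo $\ell+\tau$ they are therefore bounded martingale differences. Their
averages tend to $0$ almost surely. With \eqref{eq:replace}, this gives
\[
\liminf_TR_T(g)\ge\E\big\|\Pi U_0-\E[\Pi U_0\mid\F_{-\ell}\vee\V_0]\big\|^2
\qquad\text{almost surely.}
\]
As $M\to\infty$, we have $\Pi U_0\to U_0$ in $L^2$, so the right side tends to
$e(\F_{-\ell}\vee\V_0)$. Now let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $\delta>0$. By martingale convergence and the density of bounded continuous
functions in $L^2$, there are $r\ge1$ and a bounded continuous map $a$ such that
\[
A_t=a(P\Delta_t,\dots,P\Delta_{t-r+1})\quad\text{satisfies}\quad
\E\|U_0-A_0\|^2\le e_++\delta.
\]
Use the recurrent layer
\[
h_t^0=\tanh(Px_t),\qquad h_t^i=\tanh(h_{t-1}^{i-1})\quad(1\le i\le r),
\]
where $\tanh$ acts coordinatewise. For $t>r$, the state $h_t$ is a fixed
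continuous injective function of $(PX_t,\dots,PX_{t-r})$.

Consider the compact set of states for which these $r+1$ vectors have norm at most
$M$. On it, $A_t$ is a continuous function of $h_t$. By Tietze's theorem, this
function extends to the cube without increasing the supremum norm of any
coordinate. Networks with one $\tanh$ hidden layer are uniformly dense in the
continuous functions on a cube \citep{cybenko1989}. Let $\psi$ be such a network
within $\delta$ of the extension. On the cube, $\|\psi\|\le B$ for a constant $B$
that does not depend on $M$.

Put $g_t=Cx_t+\psi(h_t)$, and recall that $PX_t=\kappa+b_t$. If
$\|\kappa\|\le M/2$ and $\max_{0\le i\le r}\|b_{t-i}\|\le M/2$, then
$\|Y_t-g_t\|\le\|U_t-A_t\|+\delta$. In any case, $\|Y_t-g_t\|\le\|U_t\|+B$. By
Birkhoff's theorem,
\begin{align*}
\E\big[\limsup_TR_T(g)\big]\le{}&\E(\|U_0-A_0\|+\delta)^2
 +\Prob(\|\kappa\|>M/2)\,\E(\|U_0\|+B)^2\\
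&+\E\Big[(\|U_0\|+B)^2\,\mathbf 1\big\{\max_{0\le i\le r}\|b_{-i}\|>M/2\big\}\Big].
\end{align*}
The first term is at most $(\sqrt{e_++\delta}+\delta)^2$. The other two tend to
$0$ as $M\to\infty$. Choose $\delta$ small and then $M$ large.
\end{proof}

\begin{proof}[Proof of (c)]
If $V=\{0\}$, then $\V_0$ is trivial, and reverse martingale convergence gives
$e_-=e(\F_{-\infty})$. If $\F_{-\infty}$ is trivial, Birkhoff's theorem shows that
$CX_t+\E U_0$ attains this value.

In general, we store the forecasts in the initial state, using the digit encoding
of \citet{siegelmann1994}. Fix $\delta>0$. Approximating
$\E[U_0\mid\F_{-\infty}]$ by a simple function gives points $z_0,\dots,z_{N-1}$ and
an $\F_{-\infty}$-measurable label $a_0\in\{0,\dots,N-1\}$ with
$\E\|U_0-z_{a_0}\|^2\le e_-+\delta$. The $\sigma$-field $\F_{-\infty}$ is shift
invariant, so every $a_t=a_0\circ S^t$ is $\F_0$-measurable. Put
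\[
h_t=\sum_{s\ge0}2a_{t+s}\,(2N)^{-s-1}.
\]
Then $h_0$ is $\F_0$-measurable and $h_{t+1}=2Nh_t-2a_t$. Also $h_t\in I_{a_t}$,
where the closed intervals $I_a=[\frac{2a}{2N},\frac{2a+1}{2N}]$ are disjoint.

Choose continuous piecewise linear maps $H:[-1,1]\to[0,1]$ and
$\psi:[-1,1]\to\R^m$ with $H(h)=2Nh-2a$ and $\psi(h)=z_a$ on each $I_a$. They
define a causally trained network with a memory bottleneck whose output is
$g_t=CX_t+\psi(h_t)=CX_t+z_{a_t}$. By Birkhoff's theorem, its long-run error is at
most $e_-+\delta$. Together with (a), this gives $R^\star=e_-$.
\end{proof}

\begin{proof}[Proof of (d)]
By (a) and (b), it suffices to prove $e_-=e_+$. Almost surely,
\[
b_t-\E b_0=\lim_{N\to\infty}\frac1N\sum_{s=1}^N(b_t-b_{t-s}).
\]
Hence $\V_0=\sigma(b_s:s\le0)$ up to null sets.

Centre all variables, and use orthonormal coordinates adapted to
$V\oplus V^\perp$. By Parseval's identity and the spectral bounds, the variance of
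any finite linear combination of the coordinates of the $\xi_s$ lies between two
fixed positive multiples of the sum of its squared coefficients. These coordinates
are thus a Riesz basis of their closed span in $L^2$.

Let $\mathcal H_\ell$ be the closed span of the coordinates of $\xi_s$ for
$s\le-\ell$ and of $b_s$ for $s\le0$. Since all variables are jointly Gaussian,
$\E[U_0\mid\F_{-\ell}\vee\V_0]$ is the coordinatewise orthogonal projection of
$U_0$ onto $\mathcal H_\ell$. The spaces $\mathcal H_\ell$ decrease. Expansions in
a Riesz basis are unique, so their intersection is the closed span of the
coordinates of $b_s$ for $s\le0$. The projections therefore converge in $L^2$ to
$\E[U_0\mid\V_0]$, and $e_-=e_+$.
\end{proof}

\begin{proof}[Proof of (e)]
Since $CQ\ne0$, the set $E=V^\perp\cap\ker C$ is a proper subspace of $V^\perp$.
There is $\gamma>0$ with $\|Cy\|\ge\gamma\dist(y,E)$ for all $y\in V^\perp$. By
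Lemma~\ref{lem:escape}, $\|CQX_t\|\dto\infty$. The remainder
$Y_t-g_t-CQX_t=CPX_t+U_t-g_t$ is tight, so $\|Y_t-g_t\|\dto\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}
The claim is that the best maximum error equals the radius of the smallest ball
containing $u(\mathcal S)$.

\begin{proof}
The network $g_T=Cx_T+z$ has maximum error $\sup_v\|u(v)-z\|$. If $u$ is bounded,
this is a continuous coercive function of $z$ and attains its infimum. It remains
to prove the lower bound. Let $g$ satisfy
$\varepsilon:=\varepsilon^\star_{f,g}<\infty$, and let
$\mathcal S_0\subseteq\mathcal S$ be finite. Write $a+v$ for the translate of the
sequence $v$ by $a$.

The standard Gaussian random walk in $\R^n$ has $V=\{0\}$. Indeed, for $w\in V$
the laws of $w\cdot(X_t-X_0)$ are tight, which here forces $w=0$. Apply
\eqref{eq:osc} to a typical path of this walk and to the finitely many maps
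$\Gamma^1,\dots,\Gamma^k,H$. This gives points $a_j\in\R^n$ such that, for each of
these maps $\phi$, each $v\in\mathcal S_0$ and each $t\le T$,
\[
\sup_z\|\phi(a_j+v_t,z)-\phi(a_j,z)\|\longrightarrow0\qquad(j\to\infty).
\]

During $T$ steps, every cell is bounded by $\|c_0\|_\infty+T$, and the cell update
is Lipschitz on this range. Induction over time steps and cells shows that the
final states on the input $a_j+v$ and on the constant input $(a_j,\dots,a_j)$
differ by $o(1)$. All these inputs end in $a_j$, and $\Psi$ is Lipschitz. Hence
\[
g(a_j+v)-g(a_j+v')\longrightarrow0\qquad\text{for all }v,v'\in\mathcal S_0.
\]

Each vector $g(a_j+v)-Ca_j$ lies within $\varepsilon$ of $u(v)$. Along a
subsequence, these vectors therefore converge to a common limit $z$, and
$\|u(v)-z\|\le\varepsilon$ for all $v\in\mathcal S_0$. So the closed balls of
radius $\varepsilon$ around the points $u(v)$, $v\in\mathcal S$, have the finite
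intersection property. By compactness they have a common point, and
$\inf_z\sup_v\|u(v)-z\|\le\varepsilon$.
\end{proof}

\end{document}
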